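# The norm-free regularized CQ algorithm on ill-posed linear equations: a relaxation threshold and a reversed source condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Zhang proposed a regularized CQ algorithm with step size $\lambda_n=\rho f(x_n)/\|\nabla f(x_n)\|^2$ and stated that it converges strongly to the minimum-norm solution $z$ for every $\rho\in(0,4)$. We examine how much of this holds for a consistent equation $Ax=b$ with $A$ compact of infinite rank, where the steps have no *a priori* bound. Suppose that the regularization parameters $\beta_n$ decrease to zero with $1/\beta_{n+1}-1/\beta_n$ bounded. We prove that if $2<\rho<4$ and $z$ **violates** the source condition $z\in R(A^*)$, then every non-terminating run converges strongly to $z$. Two examples mark the limits of this theorem. For every $\rho\in(0,2)$, the iterates can tend to infinity although $z\notin R(A^*)$. For every $\rho\in(2,4)$ and every such $A$, they can fail to converge weakly when $z$ is a leading singular vector. The case $\rho=2$ is left open.

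**MSC:** 47J25; 47A52; 65J20

**Keywords:** split feasibility problem; regularized CQ algorithm; self-adaptive step size; source condition; counterexample

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $R(\cdot)$ denotes the range. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

In 2002, Byrne [2] introduced the CQ algorithm. It is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$, with steps in $(0,2/\|A\|^2)$. In 2010, Xu [3] added a vanishing Tikhonov term and obtained strong convergence to the minimum-norm solution $z$. In 2012, López et al. [4] removed $\|A\|$ from the CQ algorithm by using a step of Polyak type. In 2017, Tian and Zhang [5] combined the two ideas:

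$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big),\qquad \lambda_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}. \tag{1.2}$$

Their Theorem 3.1 asserts that $x_n\to z$ whenever (1.1) is solvable, $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varepsilon\le\rho_n\le4-\varepsilon$.

The proof in [5] treats $\lambda_n\beta_n$ as a null sequence. This is justified for bounded steps, but the hypotheses do not bound them. The strongly convergent norm-free methods in [4, 6] avoid the difficulty by prescribing the anchoring weight independently of the step.

We study (1.2) unchanged, in a basic case where the difficulty is present: $C=H_1$, $Q=\{b\}$ with $b\in R(A)$, $A$ is compact of infinite rank, and $\rho_n\equiv\rho$. For $\beta_n=0$ and $\rho=2$, this is the minimal error method [7]. With prescribed steps, it is a modified Landweber iteration [8]. For such methods, the source condition $z\in R(A^*)$ is the usual hypothesis that yields a rate [9]. For (1.2), it is the failure of this condition that guarantees convergence.

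Our standing assumption on the regularization parameters is

$$0<\beta_{n+1}\le\beta_n\to0,\qquad K:=\sup_n\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big)<\infty. \tag{1.3}$$

It implies $\sum\beta_n=\infty$, and it holds for $\beta_n=\beta(n+N)^{-p}$ with $\beta>0$, $N\ge1$ and $0<p\le1$. We prove four results.

1. If $2<\rho<4$ and $z\notin R(A^*)$, every non-terminating run converges strongly to $z$. No bound on the steps and no smallness of $\beta_0$ is assumed (Theorem 3.5).
2. The number 2 cannot be lowered. Let $0<\rho<2$, and let the ratios of consecutive singular values of $A$ be bounded away from zero. Then $\|x_n\|\to\infty$ for some $z\notin R(A^*)$ and some starting point (Theorem 3.6).
3. The condition on $z$ cannot be dropped. For $2<\rho<4$ and every compact $A$ of infinite rank, some run fails to converge weakly when $z$ is a leading singular vector (Theorem 3.7).
4. In the setting of item 1, let $x_0=0$, let $\beta_0$ be small, and let $b$ have a nonzero leading singular component. Then $\lambda_n\to2/\|A\|^2$, the endpoint of Byrne's interval, and the error is asymptotically at least the Tikhonov bias (Theorem 3.8).

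Both examples use $\beta_n=\beta(n+N)^{-p}$ with $0<p<1$ and $N$ large. They satisfy all the hypotheses of [5, Theorem 3.1], so that theorem does not hold as stated.

The closest earlier work concerns unregularized iterations. Following the spectral measure of the residual is an idea of Akaike [10], developed in Hilbert space by Pronzato, Wynn and Zhigljavsky [11]. The monotone functional $E$ below comes from the study of relaxed steepest descent by Haycroft et al. [12]. The Tikhonov term destroys this monotonicity, and most of our convergence proof treats the regime in which that term is not a small perturbation. Orabona and D'Orazio [13] showed that Polyak steps can fail when the optimal value is underestimated. A scalar map like theirs appears in Theorem 3.6, although the optimal value in our problem is exact.

## 2 Preliminaries

From now on, $A$ is compact of infinite rank, $b\in R(A)$, and $z$ is the minimum-norm solution of $Ax=b$. Put $T=A^*A$ and $B=AA^*$. Fix orthonormal systems $(\phi_j)$ and $(\psi_j)$ forming a singular system of $A$:

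$$A\phi_j=\sqrt{t_j}\,\psi_j,\qquad A^*\psi_j=\sqrt{t_j}\,\phi_j,\qquad \|A\|^2=t_1\ge t_2\ge\dots>0.$$

Then $z\in\overline{R(T)}$. With $b_j=\langle b,\psi_j\rangle$,

$$z\notin R(A^*)\iff\sum_jb_j^2/t_j^2=\infty. \tag{2.1}$$

Replacing $(A,b,\beta_n)$ by $(sA,sb,s^2\beta_n)$ leaves the iterates unchanged. We therefore take $\|A\|=1$ in the lemmas and proofs. The letters $c$ and $M$ denote positive constants that may change from line to line.

**Lemma 2.1** (See [14]) *Let $a_n,\delta_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_n\delta_n$, where $\tau_n\in(0,1)$ and $\sum\tau_n=\infty$. Then $\limsup a_n\le\limsup\delta_n$.*

**Definition 2.2** Let $1<\theta<2$. Consider the probability measures on $\{0,t_1,t_2,\dots\}$, with a metric $d$ for weak convergence. They form a compact space. For a measure $\nu$ with mean $m$, put

$$\sigma=\frac m\theta,\qquad\gamma=\Big(\int(t-\sigma)^2d\nu\Big)^{1/2},\qquad E(\nu)=\gamma^2+(\theta-1)\sigma^2=\int t^2d\nu-\frac{m^2}\theta.$$

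If $m>0$, put $\Psi\nu=\gamma^{-2}(t-\sigma)^2\nu$. A number $\ell>0$ is *regular* if no fixed point of $\Psi$ has $E=\ell$.

The maps $E$ and $\Psi$ are continuous, and

$$(1-1/\theta)m^2\le E(\nu)\le m. \tag{2.2}$$

**Lemma 2.3** (Compare [10–12])

(i) *$E(\Psi\nu)\ge E(\nu)$, with equality only at fixed points. A fixed point is carried by $\{\sigma-\gamma,\sigma+\gamma\}$, and there are only countably many fixed points.*

(ii) *If $\ell$ is regular, then $\inf\{E(\Psi\nu):E(\nu)\ge\ell\}>\ell$.*

(iii) *If $\inf E(\nu_n)>0$ and $d(\nu_{n+1},\Psi\nu_n)\to0$, then $\nu_n$ converges to a fixed point.*

*Proof* Let $\sigma'$ be the value of $\sigma$ for $\Psi\nu$. Expanding the square gives

$$E(\Psi\nu)-E(\nu)=\gamma^{-2}\int\big[(t-\sigma)(t-\sigma')-\gamma^2\big]^2d\nu+(\theta-1)(\sigma-\sigma')^2.$$

If this vanishes, then $|t-\sigma|=\gamma$ almost everywhere, so $\Psi\nu=\nu$. When there are two atoms, they determine $\sigma$, hence the mean, hence the masses. This proves (i), and (ii) follows by compactness.

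In (iii), part (ii) shows that $E(\nu_n)$ crosses each regular level downward only finitely often. Regular levels are dense, so $E(\nu_n)$ converges. By (i), every cluster point of $(\nu_n)$ is fixed. Thus $d(\nu_{n+1},\nu_n)\to0$, and the cluster set is connected. Being countable, it is a single point. □

**Lemma 2.4** *Let $U$ be bounded, self-adjoint and nonnegative, let $\alpha>0$, and put $y'=(1-\alpha)y-\alpha Uy$. Write $F=\langle Uy,y\rangle$ and $G=\|Uy\|^2$, and define $F',G'$ in the same way from $y'$.*

(i) *For every $k>0$,*
$$kF'-G'\le k(1-\alpha)^2F-k\alpha(1-\alpha-k\alpha/4)G.$$

(ii) *If $F,F'>0$ and $\alpha G\ge2(1-\alpha)F$, then $G'/F'\ge G/F$ and $F'/\|y'\|^2\ge F/\|y\|^2$.*

*Proof* For (i), use the identity

$$(1-\alpha-\alpha s)^2(k-s)=k(1-\alpha)^2-k\alpha s\Big(1-\alpha-\frac{k\alpha}4\Big)-s\Big(\alpha s-1+\alpha-\frac{k\alpha}2\Big)^2.$$

Multiply it by $s\ge0$, discard the last term, and apply the spectral theorem.

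For (ii), put $\mu_i=\langle U^iy,y\rangle$ and $\mu_i'=\langle U^iy',y'\rangle$. The ratios $R_i=\mu_{i+1}/\mu_i$ are nondecreasing by the Cauchy–Schwarz inequality. Since $\alpha R_1\ge2(1-\alpha)$, the quantity

$$\mu_i'/\mu_i=(1-\alpha)^2+\alpha R_i\big(\alpha R_{i+1}-2(1-\alpha)\big)$$

is nondecreasing in $i\ge0$. Both inequalities follow. □

## 3 Main results

We assume (1.3) throughout and put $\theta=\rho/2$. In our setting, (1.2) reads as follows.

**Algorithm 3.1** Start from $x_0\in H_1$. Given $x_n$, put $r_n=Ax_n-b$. If $r_n=0$, stop. Otherwise set

$$\lambda_n=\theta\frac{\|r_n\|^2}{\|A^*r_n\|^2},\qquad x_{n+1}=x_n-\lambda_n(A^*r_n+\beta_nx_n).$$

Write $\alpha_n=\lambda_n\beta_n$ and $v_n=A^*r_n/\beta_n$. Since $\lambda_n\ge\theta$, a non-terminating run has $\sum\alpha_n=\infty$. Direct calculation gives

$$r_{n+1}=(1-\alpha_n)r_n-\lambda_nBr_n-\alpha_nb,\qquad \alpha_n\|v_n\|^2=\theta\|r_n\|^2/\beta_n, \tag{3.1}$$

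$$\frac{r_{n+1}}{\alpha_n}=-A(v_n+z)-r_n+\frac{r_n}{\alpha_n},\qquad\frac{\|r_n\|}{\alpha_n}=\frac{\|v_n\|}{\sqrt{\theta\lambda_n}}. \tag{3.2}$$

The first lemma is what the argument of [5] gives in our setting.

**Lemma 3.2** *If $0<\rho<4$ and $\alpha_n\to0$, then $x_n\to z$.*

*Proof* Put $e_n=x_n-z$ and $g_n=(1-\alpha_n)e_n-\lambda_nA^*r_n$. Then $e_{n+1}=g_n-\alpha_nz$ and

$$\|g_n\|^2=(1-\alpha_n)^2\|e_n\|^2-(2-2\alpha_n-\theta)\lambda_n\|r_n\|^2.$$

Approximating $z$ to within $\varepsilon$ by an element of $R(A^*)$ gives $|\langle g_n,z\rangle|\le\varepsilon\|e_n\|+M_\varepsilon\sqrt{\lambda_n}\|r_n\|$ for large $n$. Young's inequality now yields

$$\|e_{n+1}\|^2\le(1-\alpha_n/2)\|e_n\|^2+2\varepsilon^2\alpha_n+M_\varepsilon\alpha_n^2.$$

Apply Lemma 2.1 and let $\varepsilon\to0$. □

For $r\ne0$, let $\nu_r$ be the spectral measure of $r/\|r\|$ with respect to $B$. The mean of $\nu_{r_n}$ is $\theta/\lambda_n$. When $2<\rho<4$, put $E_n=E(\nu_{r_n})$. By (2.2), $E_n\ge\ell$ implies $\lambda_n\le\theta/\ell$, and small $E_n$ forces large $\lambda_n$.

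**Lemma 3.3** *Let $2<\rho<4$.*

(i) *For each regular $\ell$ there is $\eta=\eta(\ell)>0$ such that $E_n\ge\ell$ and $\beta_n\le\eta\min\{1,\|r_n\|\}$ imply $r_{n+1}\neq0$ and $E_{n+1}\ge\ell$.*

(ii) *Let $J$ be a set of indices with $b_j\ne0$ and $t_j\le\ell/(2\theta)$. Suppose that, at some time $n$, we have $E_n\ge\ell$, $\beta_n\le\min\{\eta,\ell/(2\theta)\}$ and*

$$-\frac{\langle r_n,\psi_j\rangle}{b_j}\ge\frac{\beta_n}{t_j+\beta_n}\quad(j\in J),\qquad\sum_{j\in J}\frac{b_j^2}{(t_j+\beta_n)^2}\ge\eta^{-2}. \tag{3.3}$$

*Then these conditions hold at all later times. In particular, the steps are bounded.*

(iii) *If $z\notin R(A^*)$ and the steps are unbounded, there is $\varepsilon_0>0$ such that $\|v_n\|+\|r_n\|\ge\varepsilon_0$ for all large $n$ with $\lambda_n\ge1/\varepsilon_0$.*

*Proof* (i) The vector $(I-\lambda_nB)r_n$ has spectral measure $\Psi\nu_{r_n}$ and norm at least $(\theta-1)\|r_n\|$. Its distance from $r_{n+1}$ is at most $\eta(\theta/\ell)(1+\|b\|)\|r_n\|$. Since $r\mapsto E(\nu_r)$ is uniformly continuous on the unit sphere, Lemma 2.3(ii) gives the claim.

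(ii) By (3.3), $\|r_n\|\ge\beta_n/\eta$, so $E_{n+1}\ge\ell$. For $j\in J$ we have $\lambda_n(t_j+\beta_n)\le1$. By (3.1), $-\langle r_{n+1},\psi_j\rangle/b_j$ is then a convex combination of $-\langle r_n,\psi_j\rangle/b_j$ and $\beta_n/(t_j+\beta_n)$. As $\beta_{n+1}\le\beta_n$, all the conditions pass to $n+1$.

(iii) Choose a regular $\ell<E(\nu_b)$. By (2.1), there is a finite set $J$ as in (ii) with $\sum_Jb_j^2/t_j^2>\eta^{-2}$. If the claim fails, then $\lambda_n\to\infty$, $v_n\to0$ and $r_n\to0$ along a subsequence. By (3.2), $r_{n+1}/\alpha_n\to-b$ there. Hence $E_{n+1}\to E(\nu_b)$, and $-\langle r_{n+1},\psi_j\rangle/(b_j\beta_{n+1})\to\infty$ for $j\in J$. So (ii) applies at some time, a contradiction. □

To handle large steps, we compare $x_n$ with the Tikhonov solution $z_n=(T+\beta_n)^{-1}Tz$. Suppose $z\neq0$, and scale $b$ and $x_0$ so that $\|z\|=1$. Then $\|z_n\|\le1$ and $z_n\to z$. Put

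$$y_n=x_n-z_n,\quad U_n=T/\beta_n,\quad h_n=U_ny_n,\quad F_n=\langle h_n,y_n\rangle,\quad G_n=\|h_n\|^2.$$

We have $T(z_n-z)=-\beta_nz_n$, and dominated convergence gives $\|A(z_n-z)\|^2=o(\beta_n)$. Therefore

$$v_n=h_n-z_n,\qquad\|r_n\|/\sqrt{\beta_n}=\sqrt{F_n}+o(1). \tag{3.4}$$

Let $y_n'=x_{n+1}-z_n=(1-\alpha_n)y_n-\alpha_nU_ny_n$, and define $h_n',F_n',G_n'$ from $y_n'$ and $U_n$. Put $\kappa_n=\beta_n/\beta_{n+1}-1$. Then $0\le\kappa_n\le K\beta_n$ and $\sum\kappa_n=\infty$. From

$$y_{n+1}-y_n'=-\kappa_n\beta_{n+1}T(T+\beta_n)^{-1}(T+\beta_{n+1})^{-1}z$$

and dominated convergence, we obtain

$$\begin{gathered}y_{n+1}=y_n'+o(\kappa_n),\qquad\sqrt{F_{n+1}}=\sqrt{(1+\kappa_n)F_n'}+o(\kappa_n),\\ h_{n+1}=(1+\kappa_n)h_n'-\kappa_nz+o(\kappa_n).\end{gathered} \tag{3.5}$$

**Lemma 3.4** *Consider a subsequence along which $\lambda_n\to\infty$ and $\lambda_{n+1}\to\infty$, and along which $\alpha_n$ or $F_n/(1+G_n)$ is bounded. Along it,*

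$$\langle h_n,z\rangle=o(1+G_n),\qquad\|v_n\|^2=(1+o(1))(1+G_n),$$

$$\alpha_n(1+G_n)=\theta F_n+o(1+F_n). \tag{3.6}$$

*Proof* By (3.1) and (3.4), the first assertion implies the others. It is clear if $G_n\to\infty$, so we may assume that $G_n$ is bounded. Then $v_n$ is bounded, and either hypothesis gives $\|r_n\|^2=O(\beta_n)$. By (3.2), $r_{n+1}/\alpha_n=-Ah_n+o(1)$. Since $\|A^*r_{n+1}\|^2=(\theta/\lambda_{n+1})\|r_{n+1}\|^2$, it follows that $Th_n\to0$. As $h_n$ is bounded and $z\in\overline{R(T)}$, we get $\langle h_n,z\rangle\to0$. □

**Theorem 3.5** *Let $A$ be compact of infinite rank, let $2<\rho<4$, and assume (1.3). If $z\notin R(A^*)$, then for every $x_0$, Algorithm 3.1 either stops at a solution or converges strongly to $z$.*

*Proof* Suppose that the run does not stop. Bounded steps are covered by Lemma 3.2, so two cases remain.

*Case 1. The steps are unbounded but do not tend to infinity.*

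We show that $\alpha_n\to0$. Fix $\theta'\in(\theta,2)$. By Lemma 3.4, $\|v_n\|^2/(1+G_n)$ is as close to 1 as we wish when $n,\lambda_n,\lambda_{n+1}$ are large and $F_n\le1+G_n$. In view of (3.1) and (3.4), there is therefore $\Lambda\ge\max\{2K,1/\varepsilon_0\}$ such that, as $n\to\infty$,

$$\alpha_nG_n\le\theta'F_n+o(1)\quad\text{whenever }\lambda_n,\lambda_{n+1}\ge\Lambda\text{ and }F_n\le1+G_n. \tag{3.7}$$

Choose a regular $\ell$ so small that $E_n\ge\ell$ infinitely often and that $E_n<\ell$ implies $\lambda_n\ge\Lambda$. On the indices with $E_n\ge\ell$, we have $\alpha_n\to0$. The other indices form finite blocks. If a late block begins at $n$, Lemma 3.3(i) gives $\|r_{n-1}\|<\beta_{n-1}/\eta$. Hence $\|r_n\|=O(\beta_n)$ and $F_n=o(1)$ at the beginnings of blocks.

Define $D_n\ge0$ by $D_n^2=\langle U_n(U_n+\frac12)^{-1}y_n,y_n\rangle$, so that $D_n^2\le2F_n$. The function $\omega(s)=s/(s+\frac12)$ satisfies $0\le\omega\le1$ and $s\omega=s-\omega/2$. Consequently

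$$F_n\le D_n\sqrt{G_n}+D_n^2/2\le D_n(1+G_n)\quad\text{if }D_n\le1.$$

Let $n$ be a late index in a block, with $D_n\le1$. If $G_n\ge4$, then $\|v_n\|\ge\sqrt{G_n}/2$. If $G_n<4$, then $\|r_n\|^2=O(\beta_n)$, and Lemma 3.3(iii) gives $\|v_n\|\ge\varepsilon_0/2$. In both cases $\|v_n\|^2\ge c(1+G_n)$, so

$$\alpha_n\le MD_n+o(1). \tag{3.8}$$

Fix a small $\delta>0$. Suppose that $n$ and $n+1$ lie in the same late block and that $D_n\le\delta$. By (3.8), $\alpha_n\le1-\theta'/2$. The properties of $\omega$ and (3.7) give

$$\langle\omega(U_n)y_n',y_n'\rangle\le(1-\alpha_n)D_n^2-2\alpha_n(1-\alpha_n)F_n+\alpha_n^2G_n\le(1-\alpha_n)\delta^2+o(\alpha_n).$$

Moreover, $\omega(U_{n+1})\le(1+\kappa_n)\omega(U_n)$ and $\kappa_n\le\alpha_n/2$. By (3.5),

$$D_{n+1}^2\le(1-\alpha_n/2)\delta^2+o(\alpha_n)\le\delta^2.$$

Thus $D_n\le\delta$ throughout every sufficiently late block. Since $\delta$ is arbitrary, (3.8) gives $\alpha_n\to0$, and Lemma 3.2 applies.

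*Case 2. The steps tend to infinity.*

Put $\bar\alpha=1-\theta/2$. We first prove that $\limsup\alpha_n\le\bar\alpha$. Define

$$\chi_n=\frac{2F_n}{2F_n+G_n},\qquad W_n=\min\{\alpha_n,\chi_n\},$$

with $\chi_n=0$ if $F_n=0$. Call step $n$ *short* if $\alpha_n\le\chi_n$, and *long* otherwise. By (3.6), $F_n\ge c$ for all large $n$ with $\alpha_n\ge\bar\alpha$.

Suppose that $\alpha_n\to\alpha<\infty$ along a subsequence. We claim that, along it:

(a) if $\alpha\le\bar\alpha$, then $\limsup\alpha_{n+1}\le\bar\alpha$;

(b) if $\alpha>\bar\alpha$ and the steps are short, then $\limsup\alpha_{n+1}<\alpha$.

Indeed, inserting (3.6) into Lemma 2.4(i) gives

$$kF_n'-G_n'\le kF_n\Big[(1-\alpha)^2-\theta(1-\alpha)+\frac{\theta k\alpha}4\Big]+k\alpha\Big(1-\alpha-\frac{k\alpha}4\Big)+o(1+F_n). \tag{3.9}$$

If the right side is at most $1+o(1)$, then (3.5) gives $kF_{n+1}\le(1+o(1))(1+G_{n+1})$. By (3.6), this yields $\limsup\alpha_{n+1}\le\theta/k$.

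For (a), take any $k<\theta/\bar\alpha$. The bracket in (3.9) is convex in $\alpha$ and negative at both $0$ and $\bar\alpha$. The next term is at most 1. Let $k\uparrow\theta/\bar\alpha$.

For (b), put $\Delta=\alpha-\bar\alpha$. Shortness and (3.6) give $F_n\le\alpha/(2\Delta)+o(1)$. For $k=\theta/\alpha$, the bracket equals $\Delta^2$, and the right side of (3.9) is at most $\theta^2/4-\theta\Delta/2+o(1)$. Since $\theta<2$, it is eventually below 1 also for a slightly larger $k$. This proves (b).

Next fix $w\in(\bar\alpha,1)$. We show that $W_n\le w$ implies $W_{n+1}\le w$ for large $n$. Otherwise $W_n\le w<W_{n+1}$ along a subsequence. By (a) and (b), these steps are eventually long and have $\alpha_n>\bar\alpha$. Hence $F_n,F_{n+1},F_n'\ge c$ and $\chi_n\le w$. Lemma 2.4(ii) gives $G_n'/F_n'\ge G_n/F_n\ge c$. In particular, Lemma 3.4 applies at $n+1$, and $\langle h_{n+1},z\rangle=o(G_{n+1})$. Now (3.5) yields

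$$G_{n+1}=(1+2\kappa_n+o(\kappa_n))G_n',\qquad F_{n+1}=(1+\kappa_n+o(\kappa_n))F_n'.$$

Thus $G_{n+1}/F_{n+1}\ge G_n/F_n$ for large $n$. This gives $\chi_{n+1}\le w$, a contradiction.

It follows that $\max\{W_n,\bar\alpha\}$ has a limit $w\in[\bar\alpha,1]$. Suppose $w>\bar\alpha$. By (b), all late steps are long. Then $\chi_n\to w$, so $G_n/F_n$ is bounded. Also $F_n\ge c$ and $\|y_n\|^2\ge F_n^2/G_n\ge c$. Lemma 2.4(ii) and (3.5) give

$$\frac{F_{n+1}}{\|y_{n+1}\|^2}\ge\Big(1+\frac{\kappa_n}2\Big)\frac{F_n}{\|y_n\|^2}$$

for large $n$. As $\sum\kappa_n=\infty$, this contradicts $F_n/\|y_n\|^2\le G_n/F_n$. Hence $\limsup W_n\le\bar\alpha$.

Along any subsequence with $\chi_n\le\bar\alpha+o(1)$, we have $\theta F_n\le(\bar\alpha+o(1))G_n$, so (3.6) gives $\alpha_n\le\bar\alpha+o(1)$. We conclude that $\limsup\alpha_n\le\bar\alpha<1/2$.

Now (3.6) holds along the whole sequence, and

$$\|y_n'\|^2\le(1-\alpha_n)^2\|y_n\|^2+\alpha_n\big[2(\alpha_n-\bar\alpha)F_n+o(1+F_n)\big].$$

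If $\alpha_n\le\bar\alpha/2$, the bracket is at most $o(1)$. Otherwise (3.6) gives $G_n\le MF_n$, so $F_n\le M\|y_n\|^2$, and the bracket is at most $o(1+\|y_n\|^2)$. With (3.5), we obtain

$$\|y_{n+1}\|^2\le(1-\alpha_n/2)\|y_n\|^2+o(\alpha_n).$$

By Lemma 2.1, $y_n\to0$. Therefore $x_n\to z$. □

We turn to the examples. Fix $\beta>0$ and $0<p<1$. In both proofs we relabel the iteration so that it starts at $n=N$ and $\beta_n=\beta n^{-p}$. The integer $N$ is chosen after all other constants, and $o(\cdot)$ now refers to $N\to\infty$, uniformly in $n\ge N$.

Write $r_n=\langle r_n,\psi_1\rangle\psi_1+w_n$. If $w_n\ne0$, then

$$\lambda_n=\theta\frac{1+u_n^2}{u_n^2+\mu_n},\qquad u_n=\frac{|\langle r_n,\psi_1\rangle|}{\|w_n\|},\qquad0<\mu_n=\frac{\langle Bw_n,w_n\rangle}{\|w_n\|^2}\le\frac{\|Bw_n\|}{\|w_n\|}. \tag{3.10}$$

We also use the products

$$\pi_n=\prod_{h=N}^{n-1}(1-\alpha_h),\qquad\Phi_{i,n}(t)=\prod_{h=i}^{n-1}\Big(1-\frac{\lambda_ht}{1-\alpha_h}\Big).$$

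Each proof first estimates $w_n$ for all step sequences of a prescribed pattern. It then realizes the pattern by choosing the coefficient $\xi$ of $\phi_1$ in the starting point. We repeatedly use the following fact: if a continuous image of a compact interval contains $[X,Y]$, then some compact subinterval is mapped exactly onto $[X,Y]$.

**Theorem 3.6** *Let $0<\rho<2$, and let $A$ be compact of infinite rank with $\inf_jt_{j+1}/t_j>0$. Take $\beta_n=\beta(n+N)^{-p}$, where $0<p<1$ and $N$ is sufficiently large. Then there are data $b$ with $z\notin R(A^*)$, and a starting point, for which Algorithm 3.1 never stops and $\|x_n\|\to\infty$.*

*Proof* For a fixed $q>0$, choose an infinite set $J$ of indices with the following properties. The largest selected eigenvalue lies in $[q/N,1/N]$, and the ratios of consecutive selected eigenvalues lie in $[q,1/2]$. Put

$$z=\sum_{j\in J}\sqrt{t_j}\,\phi_j,\qquad b=\sum_{j\in J}t_j\psi_j,\qquad x_N=\xi\phi_1+(N+1)z.$$

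By (2.1), $z\notin R(A^*)$. Define the constants

$$\omega=1-\theta,\quad u_+=\frac2{\sqrt\omega},\quad u_-=\frac\theta{3u_+},\quad L=\theta(1+u_-^{-2}),\quad V=\frac8\theta,\quad a=1+2e^{2LV}.$$

Let $R$ be a large constant depending only on $\theta$. Put $n_0=N$ and $n_{k+1}=n_k+\lceil V/\beta_{n_k}\rceil$. For large $N$, we have $n_{k+1}\le1.1\,n_k$. Call steps *admissible* if $a\le\alpha_{n_k}\le3aR^2$, and $\theta\le\lambda_n\le L$ at all other times.

*The estimate for $w_n$.* Suppose that the steps before $n$ are admissible. The choice of $a$ gives $|\pi_n|\ge2^k$ for $n_k\le n\le n_{k+1}$. By (3.1), for $j\in J$,

$$\langle w_n,\psi_j\rangle=\pi_nt_j\Big(N\Phi_{N,n}(t_j)-\sum_{i=N}^{n-1}\frac{\alpha_i}{\pi_{i+1}}\Phi_{i+1,n}(t_j)\Big). \tag{3.11}$$

Let $0<t\le1/N$. At an ordinary time, the factor in $\Phi$ lies in $[e^{-2Lt},e^{-\theta t}]$. At a time $n_k$, it lies in $[1,1+2t/\beta_{n_k}]$. Each factor of the second kind, except possibly the last, begins a full period of length at least $V/\beta_{n_k}$. The last is at most $1+tn$. Hence

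$$e^{-2Lt(n-i)}\le\Phi_{i,n}(t)\le2(1+tn)e^{-\theta t(n-i)/2}\le M(i/N)^4(1+tn)^{-3}.$$

The final inequality uses $1+tn\le(2i/N)(1+t(n-i))$.

The sum of the $\alpha_i$ over a period is bounded, and $\sum_k2^{-k}(1.1)^{4k}<\infty$. So the sum in (3.11) has modulus at most $M(1+t_jn)^{-3}$. Some selected eigenvalue lies in $[q/n,1/n]$, and the selected eigenvalues decrease geometrically. For large $N$, it follows that

$$\|w_n\|\ge cN|\pi_n|/n\ge c(2/1.1)^k,\qquad\|Bw_n\|\le MN|\pi_n|/n^2. \tag{3.12}$$

Thus $\|Bw_n\|=o(\beta_n)\|w_n\|$ and $\|b\|=o(\|w_n\|)$. As $b_1=0$, we obtain

$$\mu_n=o(\beta_n),\qquad u_{n+1}=\frac{|1-\lambda_n(1+\beta_n)|}{|1-\alpha_n|+o(\alpha_n)}\,u_n. \tag{3.13}$$

If $u_n\ge u_-$, then $\lambda_n\le L$ and $u_{n+1}=|\Gamma_n|$, where $\Gamma_n$ is continuous in $\xi$ and

$$\Gamma_n=\omega u_n-\theta/u_n+O(\beta_nu_n). \tag{3.14}$$

*The choice of $\xi$.* Say that time $n$ *covers* $[X,Y]$ if, on the current compact interval of values of $\xi$, all earlier steps are admissible and $u_n$ takes every value in $[X,Y]$. Time $n_0$ covers $[0,u_+]$. We show that, after shrinking the interval, this property passes from $n_k$ to $n_{k+1}$.

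At $n=n_k$, restrict $u_n$ to $[X/R,X]$, where $X^2=\theta\beta_n/(2a)$. By (3.10) and (3.13), the step is admissible and $u_n/(2\beta_n)\le u_{n+1}\le2u_n/\beta_n$. So time $n+1$ covers $[X_0,RX_0/4]$, where $X_0=2X/(R\beta_n)$.

By (3.14), if an ordinary time $h$ covers $[X',Y']$ with $X'\ge u_-$, then time $h+1$ covers

$$\big[\max\{u_-,\omega(1+M\beta_h)X'\},\ \omega(1-M\beta_h)Y'-1/Y'\big].$$

Apply this $i$ times, where $i$ is the least integer with $2\omega^iX_0\le u_-$. Then $i=O(\log n)$, so $i\beta_n=o(1)$ and $n+1+i<n_{k+1}$. The left endpoint arrives at $u_-$.

After $h\le i$ applications, the right endpoint is at least $\omega^hRX_0/8$. This follows by induction, since the relative losses sum to $o(1)+O(R^{-2})$. The final right endpoint is therefore at least $R\omega u_-/16\ge u_+$. Thus time $n+1+i$ covers $[u_-,u_+]$.

In (3.14), $\Gamma_n<-u_+$ when $u_n=u_-$, and $\Gamma_n>0$ when $u_n=u_+$. So if an ordinary time covers $[u_-,u_+]$, the next time covers $[0,u_+]$. Repeating this takes us to $n_{k+1}$.

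The nested compact intervals have a common point $\xi$. For it, all steps are admissible. By (3.12), the run never stops and $\|r_n\|\to\infty$. □

**Theorem 3.7** *Let $2<\rho<4$, let $A$ be any compact operator of infinite rank, and let $b=A\phi_1$, so that $z=\phi_1$. Take $\beta_n=\beta(n+N)^{-p}$, where $0<p<1$ and $N$ is sufficiently large. Then some run of Algorithm 3.1 never stops and does not converge weakly.*

*Proof* Put $\omega=\theta-1$ and $L=1+2/\omega$, and fix $\delta\in(0,1-\omega)$. Choose eigenvalues $\tau_k=t_{j_k}$ with $\tau_1\le N^{-4}$, each sufficiently small in terms of its predecessors. Let $n_k$ be the least integer with $n_k\ge\tau_k^{-1/2}$ and $n_k\equiv N\pmod2$. Start from

$$x_N=\xi\phi_1+\sum_{k\ge1}\sqrt{\tau_k}\,\phi_{j_k}.$$

Call steps *admissible* if $\theta\le\lambda_{n_k}\le1/(2\beta_{n_k})$, and $\theta\le\lambda_n\le L$ at all other times.

*The estimate for $w_n$.* Suppose that the earlier steps are admissible. The coordinates of $w_n$ are $\pi_n\tau_i\Phi_{N,n}(\tau_i)$. They are nonzero for large $i$, so $w_n\neq0$, and $\mu_n\le\tau_1$.

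By the choice of $\tau_k$, we have $\tau_k\sum_{h<n_k}\lambda_h/(1-\alpha_h)\le3Ln_k\tau_k\le1/2$. Hence $\|w_{n_k}\|\ge\pi_{n_k}\tau_k/2$. The coordinates with $i<k$ have total norm at most $M_k\pi_{n_k}e^{-\tau_{k-1}n_k}$, where $M_k$ depends only on earlier choices. For $\tau_k$ small enough, this is at most $\pi_{n_k}\tau_k^2$. Therefore

$$\|Bw_{n_k}\|\le3\tau_k\|w_{n_k}\|\le\tfrac12\beta_{n_k}\|w_{n_k}\|. \tag{3.15}$$

Every admissible step now satisfies

$$\|w_{n+1}\|\le(1-\alpha_n/2)\|w_n\|\le(\beta_{n+1}/\beta_n)^2\|w_n\|.$$

Since $\|w_N\|\le2N^{-4}$, we get $\|w_n\|\le\beta_n^2$.

Put $s_n=\langle r_n,\psi_1\rangle/\beta_n$ and $d_n=s_n+1$. From (3.1) and (3.10),

$$\theta\le\lambda_n\le\theta\Big(1+\frac{\beta_n^2}{s_n^2}\Big),\qquad d_{n+1}=(1-\lambda_n)d_n+O\big(\lambda_n\beta_n(1+|d_n|)\big). \tag{3.16}$$

*The choice of $\xi$.* Call time $n$ *ready* if, on the current compact interval of values of $\xi$, all earlier steps are admissible and $s_n$ takes every value in $[0,\delta/2]$. Time $N$ is ready. At a ready time, $\lambda_n<2$ when $s_n=\delta/2$, and $\lambda_n=\theta/\mu_n$ when $s_n=0$. Thus $\lambda_n$ takes every value in $[2,L]$. If $n=n_k$, then by (3.15) it takes every value in $[2,1/(2\beta_n)]$.

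At an ordinary ready time, put $i=1$. At a ready time $n=n_k$, let $i$ be the largest integer with $1+2\omega^{1-2i}\le1/(2\beta_n)$. In either case, restrict $\xi$ so that

$$\zeta=(\lambda_n-1)\omega^{2i-1}$$

ranges exactly over $[1-\delta,1+\delta]$. This step is admissible and $\lambda_n>2$, so $s_n=O(\beta_n)$.

Since $i\beta_n=o(1)$, induction using (3.16) gives

$$d_{n+h}=\zeta(-\omega)^{h-2i}\big(1+O(h\beta_n)\big),\qquad1\le h\le2i.$$

Indeed, $(1-\delta)/\omega>1$, so for $h<2i$ this formula keeps $|s_{n+h}|$ bounded away from zero. Consequently $\lambda_{n+h}=\theta+O(\beta_n^2)$, which is admissible and continues the induction. At the end, $s_{n+2i}=\zeta-1+o(1)$, so time $n+2i$ is ready.

As $i=O(\log n)$ and the $n_k$ are sparse, every $n_k$ is reached as a ready time. Take $\xi$ in all the nested intervals. The resulting run never stops, and maximality of $i$ gives $\alpha_{n_k}\ge c>0$. By (3.16), as $k\to\infty$,

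$$\langle x_{n_k},\phi_1\rangle\to1,\qquad\langle x_{n_k+1},\phi_1\rangle-(1-\alpha_{n_k})\to0.$$

Hence $(x_n)$ does not converge weakly. □

The last theorem describes convergent runs from the usual starting point.

**Theorem 3.8** *Under the hypotheses of Theorem 3.5, let $x_0=0$ and $b_1\ne0$. There is $\bar\beta=\bar\beta(A,b,\rho)>0$ such that, if $\beta_0\le\bar\beta$, the algorithm never stops and*

$$\lambda_n\to\frac2{\|A\|^2},\qquad\liminf_{n\to\infty}\frac{\|x_n-z\|}{\|z_n-z\|}\ge1.$$

*Proof* Fix a regular $\ell<E(\nu_b)$. Let $J$ contain all indices with $b_j\ne0$ and $t_j\le\ell/(2\theta)$. For small $\beta_0$, Lemma 3.3(ii) applies at $n=0$. Hence the run never stops, the steps are bounded, and $\beta_n/\|r_n\|\to0$. Moreover, $\sup_n\beta_n/\|r_n\|\to0$ as $\beta_0\to0$.

By (3.3), $|\langle x_n-z,\phi_j\rangle|\ge|\langle z_n-z,\phi_j\rangle|$ for $j\in J$. The remaining part of $z_n-z$ is $O(\beta_n)$, whereas $\|z_n-z\|/\beta_n\to\infty$ by (2.1). This proves the lower bound.

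By Lemma 2.3, the unregularized measures $\Psi^n\nu_b$ converge to a fixed point, with parameters $\sigma$ and $\gamma$. Along this orbit, $\sigma_n\in[E(\nu_b)/\theta,1/\theta]$. So the atom at 1 and the atoms sufficiently close to 0 are never removed. Their masses stay bounded, which forces $\gamma\ge\max\{\sigma,1-\sigma\}$.

The limit has mean $\theta\sigma>\sigma$, so it charges $\sigma+\gamma$. Thus $\sigma+\gamma=1$ and $\sigma\le1/2$. Its mean is then less than 1, so it also charges $\sigma-\gamma$. It follows that $\sigma=\gamma=1/2$ and $E(\Psi^n\nu_b)\to\theta/4$.

Let $t_*$ be the largest eigenvalue below 1, and choose a regular $\ell'\in(\theta t_*^2/4,\theta/4)$. By continuity, $E_n>\ell'$ at some fixed time if $\beta_0$ is small. After decreasing $\bar\beta$, Lemma 3.3(i) gives $E_n\ge\ell'$ from that time on.

Since $\beta_n/\|r_n\|\to0$, Lemma 2.3(iii) shows that $\nu_{r_n}$ converges to a fixed point. With its parameters $\sigma$ and $\gamma$,

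$$\lambda_n\to1/\sigma,\qquad\|r_{n+1}\|/\|r_n\|\to\gamma/\sigma.$$

The residuals tend to zero and are eventually at least $\beta_n\ge c/n$, so $\gamma=\sigma$. Hence $2\sigma$ is an eigenvalue with $\theta\sigma^2\ge\ell'$. This forces $2\sigma=1$, and $\lambda_n\to2$. □

## 4 Conclusion

For consistent linear equations with a compact operator of infinite rank, and under (1.3), the norm-free regularized CQ algorithm needs no safeguard on its steps when $2<\rho<4$ and $z\notin R(A^*)$. The threshold 2 cannot be lowered, and the condition on $z$ cannot be dropped. In particular, no source condition $z\in R((A^*A)^\nu)$ can replace it, since a singular vector satisfies all of them.

The examples use specially chosen starting points, and we make no claim about how common such points are. We have not decided the case $\rho=2$, or whether Theorem 3.5 has an analogue for general convex sets $C$ and $Q$.

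## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Xu, HK: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Probl. **26**, 105018 (2010)
4. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Tian, M, Zhang, HF: The regularized CQ algorithm without *a priori* knowledge of operator norm for solving the split feasibility problem. J. Inequal. Appl. **2017**, 207 (2017)
6. Yao, Y, Postolache, M, Liou, YC: Strong convergence of a self-adaptive method for the split feasibility problem. Fixed Point Theory Appl. **2013**, 201 (2013)
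7. Neubauer, A, Scherzer, O: A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems. Z. Anal. Anwend. **14**, 369–377 (1995)
8. Scherzer, O: A modified Landweber iteration for solving parameter estimation problems. Appl. Math. Optim. **38**, 45–68 (1998)
9. Engl, HW, Hanke, M, Neubauer, A: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
10. Akaike, H: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
11. Pronzato, L, Wynn, HP, Zhigljavsky, AA: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. Math. Program. **107**, 409–438 (2006)
12. Haycroft, R, Pronzato, L, Wynn, HP, Zhigljavsky, A: Studying convergence of gradient algorithms via optimal experimental design theory. In: Optimal Design and Related Areas in Optimization and Statistics. Springer, New York (2009)
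13. Orabona, F, D'Orazio, R: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219 (2025)
14. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
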